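# Sharp Query Limits of Subspace Recourse for Linear-Attention In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Recourse methods for in-context learning (ICL) often observe only accept/reject decisions. ASR-ICL (Dong et al., 2026) tries to save queries by changing few features in each one. We determine how well any such method can do in the model that motivates it, a trained linear self-attention layer. We take isotropic Gaussian data in dimension $d\to\infty$, $M$ hidden demonstrations, and feature changes bounded by one. The sparsest recourse then changes $k\asymp\sqrt{d/\ln d}$ features. The algorithm is given the true task.

For $M\asymp d$, matching white-box validity takes $\binom dk^{d/(d+M)+o(1)}$ queries that change $k$ features. It takes only $k(d/k)^{d/(d+M)+o(1)}$ queries that change $k\sqrt{1+d/M}$ features, and this is asymptotically the least width at which polynomially many suffice. For $9d\le M\ll kd$, finding an exactly sparsest recourse without wider queries takes $\exp\Theta\big(d/\sqrt M+d^{3/2}\sqrt{\ln d}/M\big)$ queries. For $M\gg kd$, classical recourse is already sparsest with high probability.

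## 1 Introduction

A person rejected by an automated decision system needs to know what to change. Algorithmic recourse answers with an action that reverses the decision, ideally one involving few features (Wachter et al., 2017; Ustun et al., 2019). Under ICL, the decision rule depends on the demonstrations in the prompt. Even an adviser who knows the prediction task perfectly may therefore have to query the deployed model.

Dong et al. (2026) began the study of this problem. For linear self-attention, they bound the cost of recourse and show that it approaches classical recourse as the context grows. Their bound depends on the dimension, which leads them to confine each query to a small feature subspace. Their analysis does not cover the number of queries that the resulting method, ASR-ICL, needs. It also leaves open how much a better choice of subspaces could gain.

In this work, we answer both questions for the isotropic case of their model with bounded actions. Our lower bounds hold for all adaptive algorithms with unlimited computation, on typical tasks and contexts. Explicit algorithms match them.

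Our main contributions in this model, as $d\to\infty$, are the following:

- **Optimal validity.** We give one formula for the best limiting validity at every query budget, for query widths and output sparsities of order $\sqrt{d/\ln d}$. For $M\asymp d$, it locates a sharp transition from exponential to polynomial query complexity.
- **Optimal sparsity.** For $9d\le M\le d^{3/2}$ and budgets of at least $d$, we determine how many features subspace search can save over classical recourse, up to constant factors and rounding.
- **A context threshold.** For $M\ge9d$, subspace search for an exactly sparsest recourse needs order $kd$ demonstrations or $\exp(\Omega(d^{1/4}))$ queries. With slightly wider queries, $O(d\ln d)$ suffice.

## 2 Related Work

**Query Complexity of Recourse.** Lowd and Meek (2005) find near-optimal modifications for linear classifiers with polynomially many unrestricted label queries, given a point of each class. Our refinement step adapts their line search. Nelson et al. (2012) extend this to convex-inducing classifiers and prove worst-case lower bounds. Blanc et al. (2022) show that sparsest counterfactuals for monotone models take $S^{\Theta(k)}$ queries in the worst case, up to a $\log d$ factor, where $S$ is the sensitivity. Their hard instance hides a point in a specially built function. Ours is the trained predictor on a random prompt, and it is easy for unrestricted queries. Croce et al. (2022) analyze sparse random search on a linear model using real-valued scores. These works do not give a trade-off between context length, query width and budget.

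**Techniques.** The observation that a learner gains nothing from adaptivity before its first positive label is standard in active learning (Dasgupta, 2005; Diakonikolas et al., 2024). The optimization behind our validity formula is the two-level one from Derrida's (1985) generalized random energy model. Searching a ranked list is a form of guessing (Arikan and Merhav, 1998), and we count the list with the usual generating-function bound for partitions. Our cube-root term comes from balancing a quadratic loss against Gaussian noise, as in Kim and Pollard (1990).

## 3 Preliminaries

Write $\ell=\ln d$ and $k_\circ=\sqrt{d/\ell}$, and let $\Phi$ be the standard normal distribution function. "W.h.p." means with probability tending to one as $d\to\infty$.

**In-context Learning.** The task $w$, the individual $x$, and the covariates $x_1,\dots,x_M$ are independent $\mathcal N(0,I_d)$ vectors. The context is $\mathcal C=\{(x_i,w^\top x_i)\}_{i\le M}$. We study the trained linear self-attention predictor of Zhang et al. (2024), as used by Dong et al.:
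$$f_{\mathcal C}(z)=z^\top\Gamma^{-1}\hat\Sigma w,\qquad \hat\Sigma=\frac1M\sum_i x_ix_i^\top,\qquad \Gamma=\Big(1+\frac{d+1}N\Big)I_d.$$
A point $z$ is accepted if $f_{\mathcal C}(z)\ge0$. The pre-training length $N$ does not affect decisions. Probabilities in our results on recourse are conditional on $x$ being rejected.

**Algorithmic Recourse.** The actions of width $s$ are
$$A_s=\{a\in[-1,1]^d:\|a\|_0\le s\}.$$
An action $a$ is *valid* if $x+a$ is accepted. Let $k^*$ be the least $s$ for which $A_s$ contains a valid action. The *classical action* $a^{(s)}$ maximizes $w^\top a$ over $A_s$. Let $k_0\ge k^*$ be the least $s$ for which $a^{(s)}$ is valid.

## 4 Theoretical Analysis

We first define the class of algorithms, then determine its optimal validity and sparsity. Proofs are in Appendix A.

### 4.1 Problem Setup

For $k\le s$, an *$(s,k,Q)$-algorithm* is a randomized procedure that knows $x$, $w$ and $M$, but not $\mathcal C$. It adaptively tests the validity of at most $Q$ actions in $A_s$ and outputs an action in $A_k$. Its *validity* is the probability that the output is valid.

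With our action bounds, ASR-ICL is a $(k,k,Q)$-algorithm that does not use $w$. This remains true for every choice of its subspace sampler and inner solver.

The context acts as a Gaussian perturbation of the task, of size $\sigma:=\sqrt{d/M}$.

**Lemma 4.1 (Context Noise).** *Let $d,M\to\infty$. There are $g\sim\mathcal N(0,I_d)$ and $\chi>0$, with $w,x,g,\chi$ independent, such that w.h.p. $f_{\mathcal C}$ is a positive multiple of $z\mapsto\theta^\top z$, where*
$$\theta=w+\hat\sigma g,\qquad \hat\sigma=\frac{\|w\|}{\chi-g^\top w/\|w\|}=(1+o_P(1))\,\sigma .$$

### 4.2 Limits on Validity

Without knowledge of the task, a long context does not help.

**Proposition 4.2.** *For all $d$ and $M$, an $(s,k,Q)$-algorithm that is not given $w$ has validity at most*
$$2\sqrt{\frac{s\ln(d(Q+1))}{\pi d}}+\frac2d.$$

From now on the algorithm knows $w$. For $\phi\in[0,\pi/2]$ and $q\in[0,1]$, define
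$$F(q)=\max\{y\cos\phi+z\sin\phi:\ y^2+z^2\le1,\ z^2\le q\}=\cos\big((\phi-\arcsin\sqrt q)_+\big).$$

**Theorem 4.3 (Optimal Validity).** *Let $d,M\to\infty$ with $M/(M+d)\to\cos^2\phi$. Let $k\le s$ satisfy $k/k_\circ\to\kappa>0$ and $s/k_\circ\to\kappa'<\infty$. Let $Q\ge1$ satisfy*
$$\min\Big\{1,\frac{\ln Q}{\ln\binom ds}\Big\}\to p,\qquad \min\Big\{1,\frac{(\ln(Q/k))_+}{\ln(d/k)}\Big\}\to q.$$
*Then the optimal validity of $(s,k,Q)$-algorithms converges to*
$$2\Phi\big(\min\{\kappa'F(p),\ \kappa F(q)\}\big)-1.$$
*The white-box validity $\Pr(k^*\le k)$ converges to $2\Phi(\kappa)-1$. The validity of $a^{(k)}$ converges to $2\Phi(\kappa\cos\phi)-1$.*

*Remark 4.4.* For $M/d\to\alpha\in(0,\infty)$, the formula has three consequences.

1. If $s=k$, then $\exp(o(k\ln d))$ queries give no limiting improvement over making none. White-box validity is reached exactly when $p\ge1/(1+\alpha)$.
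2. If $\kappa'\ge\kappa\sqrt{1+1/\alpha}$, it is reached exactly when $q\ge1/(1+\alpha)$. This budget is sublinear in $d$.
3. For every smaller $\kappa'$, reaching it takes $\exp(\Omega(k\ln d))$ queries.

### 4.3 Matching Bounds on Sparsity

A *subspace search with budget $Q$* consists of one $(s,s,Q)$-algorithm for each $s$. Its *sparsity* $K\ge k^*$ is the least $s$ at which the output is valid. Thus the subspace size is tuned for each individual at no charge.

**Theorem 4.5 (Query–Sparsity Trade-off).** *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds for all large $d$. Let $9d\le M\le d^{3/2}$ and $Q\ge d$, and put*
$$b=\ln Q,\qquad \Delta=\min\Big\{\Big(\frac{k_\circ\sigma^4b^2}{\ell}\Big)^{1/3},\ \ \sigma\sqrt{\frac{k_\circ b}{\ell}},\ \ \sigma^2k_\circ\Big\}.$$

*(a) Every subspace search with budget $Q$ has $k_0-K\le C\Delta+1$ with probability at least $1-\varepsilon$.*

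*(b) Some subspace search with budget $Q$ has $k_0-K\ge c\Delta-1$ with probability at least $1-\varepsilon$.*

*Remark 4.6.* For $9d\le M=O(d)$, classical recourse changes order $k_\circ$ more features than necessary. A polynomial budget removes only order $(k_\circ\ln d)^{1/3}$ of them.

**Theorem 4.7 (Sparsest Recourse).** *Let $d\to\infty$ and $M\ge9d$.*

*(a) Suppose $M=o(k_\circ d)$, and put*
$$\beta=\frac d{\sqrt M}+\frac{d^{3/2}\sqrt{\ln d}}M.$$
*For every $\varepsilon>0$ there are $c,C>0$ with the following properties for large $d$. Every subspace search with $\ln Q\le c\beta$ has $\Pr(K=k^*)\le\varepsilon$. Some subspace search with $\ln Q\le C\beta$ has $\Pr(K=k^*)\ge1-\varepsilon$.*

*(b) If $M/(k_\circ d)\to\infty$, then $k_0=k^*$ w.h.p.*

*(c) An algorithm that knows $w$ finds a valid action in $A_{k^*}$ w.h.p. using $O(d\ln d)$ queries of width at most $k_0+2$. Moreover, $k_0+2=k^*+O_P(1+k_\circ d/M)$.*

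### 4.4 Discussions

The direction of $\hat\Sigma w$ is uniform and independent of $x$ for every $M$. Hence the law of $k^*$ does not depend on the context length, and a bound on the white-box cost cannot detect the effects above.

Dong et al. introduce subspaces to offset the growth of the required context with $d$. In this model, the restriction creates a context requirement of its own. The predictor agrees with the true task on almost all individuals once $M\gg d$, and classical recourse is then optimal up to a factor $1+o(1)$. Yet subspace search needs order $k_\circ d$ demonstrations to find the exact optimum in polynomially many queries. Theorem 4.7(c) shows that slightly wider queries remove this requirement.

## 5 Method

The matching algorithms first find a valid action and then, if the width permits, use it to measure the predictor. From here on, permute and reflect the coordinates so that $w_1\ge\dots\ge w_d\ge0$. Then $a^{(s)}=e_1+\dots+e_s$. This relabeling depends only on $w$, so $g$ remains standard Gaussian and independent of $(w,x,\chi)$.

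### 5.1 Finding a Valid Action

We use three lists of candidates. In each case, the algorithm tests the list until it finds a valid action.

**Shortlist.** List the indicator vectors of all $s$-subsets of $\{1,\dots,n\}$.

**Best-first.** List $A_s\cap\{0,\pm1\}^d$ in decreasing order of $w^\top a$.

**Block swaps.** Pair feature $s-i+1$ with feature $s+i$ for $i=1,\dots,r$, and divide the pairs into $P$ equal blocks. For each of the $2^P$ sets of blocks, list the action obtained from $a^{(s)}$ by swapping all pairs in those blocks.

### 5.2 Refining a Valid Action

Let $m=-\theta^\top x$, so that $a$ is valid exactly when $\theta^\top a\ge m$.

**Lemma 5.1 (Refinement).** *Suppose $d$ is large and $m>\|\theta\|_\infty$. Let $a\in A_{s-1}$ be known, with $(1-1/d)a$ valid. Then $O(n\ell)$ queries in $A_s$ yield, for every $k$, an action in $A_k$ whose score is within $d^{-3}\|\theta\|$ of the best score in $A_k$ supported on $\{1,\dots,n\}$.*

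The algorithm bisects the segments from $a$ to each of $0,e_1,\dots,e_n$.

## 6 Conclusion

We determined the query limits of subspace recourse for linear self-attention with isotropic Gaussian data and bounded continuous actions. When $M\asymp d$, no rule for selecting subspaces avoids exponential query complexity at white-box validity, while a constant-factor increase in query width does. The results concern high dimensions and hidden contexts. They make no claim about nonlinear tabular models or the low-dimensional benchmarks of Dong et al.

## A Omitted Proofs

We use Gaussian concentration throughout: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$.

The variable $Z=m/\|\theta\|$ is standard normal and independent of $(w,g,\chi)$. Rejection corresponds to $Z>0$ and has probability $1/2$. We prove high-probability statements unconditionally, since conditioning on rejection at most doubles their failure probabilities.

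**Lemma A.1 (Rejection List).** *Fix an algorithm's inputs and coins. Let $L\subset A_s$ consist of the at most $Q+1$ actions that it tests or outputs when every answer is "invalid". If its true output is valid, then $L$ contains a valid action.*

*Proof.* Otherwise the true run coincides with this run, and its output is invalid. ∎

### A.1 Proof of Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* Put $\bar w=w/\|w\|$, $\xi_i=\bar w^\top x_i$ and $\chi=\|\xi\|$. With a fresh $\zeta\sim\mathcal N(0,1)$, define
$$g=\chi^{-1}\sum_i\xi_i(x_i-\xi_i\bar w)+\zeta\bar w.$$
Given $(w,x,\xi)$, this vector is standard Gaussian. Also $\zeta=g^\top\bar w$, and
$$M\hat\Sigma w=\|w\|\sum_i\xi_ix_i=\chi\big((\chi-\zeta)w+\|w\|g\big).\tag{1}$$
Finally, $\|w\|/\sqrt d$ and $(\chi-\zeta)/\sqrt M$ tend to one in probability. ∎

*Proof of Proposition 4.2.* The unit vector $v=\hat\Sigma w/\|\hat\Sigma w\|$ is uniform and independent of $(x,L)$. Put $\lambda=\sqrt{2s\ln(d(Q+1))/d}$. The spherical cap bound $\Pr(v_1>t)\le e^{-dt^2/2}$ gives $\max_{a\in L}v^\top a\le\lambda$, except with probability $1/d$.

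Outside that event, Lemma A.1 shows that success requires $0<-v^\top x\le\lambda$. This has probability at most $\lambda/\sqrt{2\pi}$. Add the two probabilities and divide by $1/2$. ∎

### A.2 Proof of Lemma 5.1

Put $H=\theta^\top a$, so that $H-m\ge H/d$. For $v\in\{0,e_1,\dots,e_n\}$ and $t\in[0,1]$, the action $(1-t)a+tv$ lies in $A_s$. It is valid exactly when
$$t\le t_v:=\frac{H-m}{H-\theta^\top v}.$$
Since $|\theta_j|<m<H$, we have $t_v\in[1/(2d),1)$ and $t_0/t_{e_j}=1-\theta_j/H\in(0,2)$.

Bisection finds each $t_v$ within $d^{-6}$ in $O(\ell)$ queries. This determines each $\theta_j/H$ within $O(d^{-5})$. Maximizing the estimated score loses at most $O(kd^{-5}H)$, which is at most $d^{-3}\|\theta\|$ because $H\le\sqrt d\,\|\theta\|$. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.2 (Adaptive Measurements).** *An algorithm makes $n$ adaptive real-valued linear measurements of $g\sim\mathcal N(0,I_d)$, where $k\le n\le d$. Suppose these include $g_j$ for every $j$ in an adaptively chosen set $J$ with $|J|\le k$. Then*
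$$\|g_J\|\le\sqrt{2k\ln(n\ell/k)}+O_P(\sqrt k).$$

*Proof.* Apply Gram–Schmidt, replacing redundant measurements by fresh ones. The measurement vectors $v_1,\dots,v_n$ are then orthonormal, and $\gamma_i=v_i^\top g$ is standard normal given the past. For predictable coefficients with $\sum_i c_i^2\le V$, the exponential supermartingale gives
$$\Pr\Big(\Big|\sum_i c_i\gamma_i\Big|>t\Big)\le2e^{-t^2/(2V)}.\tag{2}$$

Let $\tau_j$ be the first $i$ with $v_{1j}^2+\dots+v_{ij}^2>1/\ell$, or $n+1$ if there is none. The event $\{\tau_j=i\}$ is determined before $\gamma_i$ is seen. Put
$$X_j=\sum_{i<\tau_j}v_{ij}\gamma_i,\qquad Y_j=\sum_{i\ge\tau_j}v_{ij}\gamma_i.$$
For $j\in J$ we have $g_j=X_j+Y_j$. By (2), $\max_j|X_j|\le2$ except with probability $2/d$.

Since $\sum_{i,j}v_{ij}^2=n$, at most $n\ell$ indices have $\tau_j\le n$. Applying (2) conditionally on each event $\{\tau_j=i\}$ gives
$$\sum_j\Pr(|Y_j|>y)\le2n\ell e^{-y^2/2}.$$
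With $t=\sqrt{2\ln(n\ell/k)}$, integration yields $\mathbb E\sum_j(|Y_j|-t)_+^2\le4k$. Now apply Markov's inequality to the last term in
$$\|g_J\|\le(t+2)\sqrt k+\Big(\sum_j(|Y_j|-t)_+^2\Big)^{1/2}.\qquad∎$$

*Proof of Theorem 4.3.* We have $\ln\binom ds\sim s\ell/2$ and $\ln(d/k)\sim\ell/2$. By Lemma 4.1,
$$\theta/\|\theta\|=(c_1w+c_2g)/\sqrt d,\qquad (c_1,c_2)\to(\cos\phi,\sin\phi)\text{ in probability}.$$

**Upper bound on validity.** An action $a\in A_s$ with support $J$ satisfies
$$\theta^\top a/\|\theta\|\le\sqrt{s/d}\,\big(c_1\|w_J\|+c_2\|g_J\|\big).\tag{3}$$
Concentration and a union bound over all supports give, w.h.p.,
$$\|w_J\|^2+\|g_J\|^2\le\Big(\sqrt{2s}+\sqrt{2\ln\big(d\tbinom ds\big)}\Big)^2=(1+o(1))s\ell\quad\text{for all }|J|\le s.\tag{4}$$

The rejection list $L$ is independent of $g$. So w.h.p. all its supports satisfy $\|g_J\|\le\sqrt s+\sqrt{2\ln(d(Q+1))}$. Hence $\|g_J\|^2\le(p+o(1))s\ell$, where for $p=1$ we use (4) instead. By (3), (4) and Lemma A.1, success requires $Z\le\kappa'F(p)+o_P(1)$.

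Next, condition on $(w,x,\chi)$ and the coins. By (1), the answers can be simulated by measuring $g^\top\bar w$ once and $g^\top(x+a)$ for each query $a$. Also measure $g$ on the support $J$ of the output. For $q<1$, Lemma A.2 with $n=Q+k+1$ gives $\|g_J\|^2\le(q+o_P(1))k\ell$. For $q=1$, this follows from (4) with $k$ in place of $s$. Using (3) and (4) at width $k$, success also requires $Z\le\kappa F(q)+o_P(1)$.

Given rejection, $Z$ is half-normal, which proves the upper bound. The same inequalities bound the limiting white-box validity by $2\Phi(\kappa)-1$.

**Scores on a shortlist.** Fix $q'\in[0,1)$. Put $n=k$ if $q'=0$, and $n=\lceil d^{(1+q')/2}\rceil$ otherwise. Gaussian tail estimates and binomial concentration give
$$w_n=(\sqrt{1-q'}+o_P(1))\sqrt\ell.$$
For $q'>0$, they also show that the $k$th largest of $g_1,\dots,g_n$ is $(\sqrt{q'}+o_P(1))\sqrt\ell$. For $q'=0$, we have $\sum_{j\le k}g_j=O_P(\sqrt k)$. In both cases, some $k$-subset $J$ of $\{1,\dots,n\}$ satisfies
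$$\theta^\top\mathbf 1_J/\|\theta\|\ge\kappa\big(\cos\phi\sqrt{1-q'}+\sin\phi\sqrt{q'}\big)-o_P(1).\tag{5}$$
Together with the upper bounds, this proves the classical and white-box limits. It also proves the theorem for $q=0$, by outputting $a^{(k)}$.

**The algorithm for $q>0$.** Fix $\eta>0$. Choose $q'\in(0,q)$ for which the bracket in (5) is at least $F(q)-\eta$. Choose $p'$ in the same way from $p$, taking $p'=0$ if $p=0$.

First test $(1-1/d)\mathbf 1_J$ for all $(s-1)$-subsets $J$ of the shortlist for $p'$ and size $s-1$. This takes one query if $p'=0$, and $\exp((p'/2+o(1))s\ell)$ queries otherwise. Both counts are at most $Q/2$. By (5), a valid action is found whenever $Z\le\kappa'(F(p)-\eta)-o_P(1)$.

Then apply Lemma 5.1 to the shortlist for $q'$, using $d^{(1+q')/2+o(1)}\le Q/2$ queries. Its hypothesis $m>\|\theta\|_\infty$ holds w.h.p. given rejection, because $\|\theta\|_\infty/\|\theta\|\to0$ in probability. The output is valid if also $Z\le\kappa(F(q)-\eta)-o_P(1)$. Let $\eta\to0$. ∎

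### A.4 Proof of Theorem 4.5

Fix $B\ge2$, and let $\mathcal I$ be the set of integers in $[k_\circ/B,Bk_\circ]$. Constants may depend on $B$ and change from line to line. The conclusions of Lemmas A.3–A.6 hold w.h.p., simultaneously for all $s\in\mathcal I$.

**Lemma A.3 (Spacings).** *Uniformly for $k_\circ/(2B)\le j\le2Bk_\circ$, we have $w_j=(1+o(1))\sqrt\ell$. Moreover,*
$$\#\{j:|w_j-w_s|\le h\}\le C\sqrt d\,h\,e^{w_sh}+C\ell\qquad(h\ge0),\tag{6}$$
$$w_{s-r+1}-w_{s+r}\le Cr/\sqrt d\qquad(\ell/2\le r\le s/2).\tag{7}$$

*Proof.* For an interval $J\subset[0,\infty)$, let $\nu(J)$ count the $w_j$ in $J$. Its mean is $\bar\nu(J)=\int_J\psi$, where $\psi(t)=d\sqrt{2/\pi}\,e^{-t^2/2}$. Apply Bernstein's inequality to the $O(d^2)$ intervals whose endpoints are $i/d$-quantiles. By sandwiching, w.h.p. every interval satisfies
$$\bar\nu(J)/2-C\ell\le\nu(J)\le2\bar\nu(J)+C\ell.$$

For $j$ in the stated range, taking $J=[w_j,\infty)$ gives $\bar\nu(J)\asymp k_\circ$. Mills' ratio then gives $w_j\sim\sqrt\ell$ and $\psi(w_j)\asymp k_\circ\sqrt\ell=\sqrt d$.

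For (6), use $\psi(t)\le\psi(w_s)e^{w_sh}$ when $|t-w_s|\le h$. For (7), the interval $[w_{s+r},w_{s-r+1}]$ contains $2r$ points, and $\psi\ge c\sqrt d$ on it. ∎

For $a\in A_s$, define its classical loss and an associated scale by
$$D(a)=w^\top(a^{(s)}-a)\ge0,\qquad u(a)=\ell+\big(D(a)\sqrt d\big)^{1/2}.$$

**Lemma A.4 (Actions of Small Loss).** *Let $a\in A_s$ and $u=u(a)$. Then*
$$\|a-a^{(s)}\|^2\le C\min\{u,k_\circ\}.$$
*At most $\exp(Cu(1+u/k_\circ))$ actions of the best-first list have loss at most $D(a)$.*

*Proof.* Since $\|a\|_1\le s$, we have $\sum_{j\le s}(1-a_j)\ge\sum_{j>s}|a_j|$. Therefore
$$D(a)\ge\sum_{j\le s}w_j(1-a_j)-\sum_{j>s}w_j|a_j|\ge\sum_j|w_j-w_s|\,|a_j-a^{(s)}_j|.\tag{8}$$

Put $h=\min\{u/\sqrt d,\,1/(2w_s)\}$, so that $D(a)/h\le Cu(1+u/k_\circ)$. Split the coordinates according to whether $|w_j-w_s|\le h$. By (6) and (8),
$$\|a-a^{(s)}\|_1\le Cu+D(a)/h\le Cu(1+u/k_\circ).$$
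This norm is also at most $2s$, and $\|a-a^{(s)}\|^2\le2\|a-a^{(s)}\|_1$. The first claim follows.

Applying (8) to each listed action bounds the count in the second claim by
$$e^{D(a)/h}\prod_j\big(1+2e^{-|w_j-w_s|/h}\big).$$
It remains to note that, by (6) and $w_sh\le1/2$,
$$\sum_je^{-|w_j-w_s|/h}=\int_0^\infty e^{-y}\,\#\{j:|w_j-w_s|\le hy\}\,dy\le C(\sqrt d\,h+\ell)\le Cu.\qquad∎$$

Define
$$G_s(t)=\max_{a\in A_s}(w+tg)^\top(a-a^{(s)}),\qquad \beta(t)=t\sqrt d+t^2k_\circ\ell.$$
The function $G_s$ is convex and nonnegative with $G_s(0)=0$, so it is nondecreasing for $t\ge0$. Also, $\beta(\sigma)$ is the quantity $\beta$ of Theorem 4.7.

**Lemma A.5 (Best-first Search).** *For all $t\ge\ell/\sqrt d$, we have $G_s(t)\le Ct^2\sqrt d$. The maximum is attained among the first $\exp(C\beta(t))$ actions of the best-first list.*

*Proof.* The list $a_1,a_2,\dots$ is independent of $g$. Except with probability $\sum_{s,n}(nd)^{-2}=o(1)$, all $s$ and $n$ satisfy
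$$g^\top(a_n-a^{(s)})\le2\|a_n-a^{(s)}\|\sqrt{\ln(nd)}\le Cu(a_n).$$
The last step uses both parts of Lemma A.4, together with $\ell\le u$ and $\min\{u,k_\circ\}(1+u/k_\circ)\le2u$.

Some $a_n$ attains $G_s(t)\ge0$. For this action, $D\le t\,g^\top(a_n-a^{(s)})\le Ctu$, so $(u-\ell)^2\le Ct\sqrt d\,u$. Hence $u\le C(t\sqrt d+\ell)\le Ct\sqrt d$. This gives $G_s(t)\le Ctu\le Ct^2\sqrt d$, and Lemma A.4 gives $\ln n\le C\beta(t)$. ∎

**Lemma A.6 (Optimal Lists).** *Under the hypotheses of Theorem 4.5, put*
$$\Psi=\sqrt\ell\,\Delta=\min\big\{d^{1/6}(\sigma^2b)^{2/3},\ \sigma\sqrt{k_\circ b},\ \sigma^2\sqrt d\big\}.$$
*Call $\theta^\top(a-a^{(s)})$ the gain of $a\in A_s$.*

*(a) If lists $L_s\subset A_s$ of size at most $Q+1$ depend only on $w$, $x$ and independent coins, then every action in them has gain at most $C\Psi$.*

*(b) There are lists of size at most $Q$, depending only on $w$, that each contain an action of gain at least $c\Psi$.*

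*Proof of (a).* Lemma A.5 bounds every gain by $C\sigma^2\sqrt d$. Since $b\ge\ell$, a union bound gives $g^\top(a-a^{(s)})\le3\sqrt b\,\|a-a^{(s)}\|$ for all listed actions. By Lemma A.4, their gains are at most $C\sigma\sqrt{k_\circ b}$.

Writing $v=u(a)-\ell$, the same lemma also bounds the gain by
$$C\sigma\sqrt{b(v+\ell)}-v^2/\sqrt d\le Cd^{1/6}(\sigma^2b)^{2/3}+C\sigma\sqrt{b\ell}.$$
Here we used $y\sqrt v-v^2/\sqrt d\le y^{4/3}d^{1/6}$ for $y,v\ge0$. The last term is absorbed by the first, because $d\sigma^2b\ge\sqrt d\ge\ell^3$.

*Proof of (b).* Let $\eta>0$ be a small constant.

**Case 1: $\sigma\ge2/\sqrt\ell$ and $b\ge k_\circ/\eta^2$.** Put
$$t=\min\big\{\sigma/2,\ \eta\sqrt{b/(k_\circ\ell)}\big\}\in[\ell^{-1/2},1].$$
Then $\beta(t)\le2t^2k_\circ\ell\le2\eta^2b$. For small $\eta$, the first $Q$ best-first actions therefore include a maximizer $a$ for $G_s(t)$.

The norm $\|v\|_{(s)}=\max_{a'\in A_s}v^\top a'$ is $\sqrt s$-Lipschitz and invariant under our relabeling. Thus $\|w+tg\|_{(s)}$ has the law of $\sqrt{1+t^2}\,\|w\|_{(s)}$. By Lemma A.3, $\mathbb E\|w\|_{(s)}\ge c\sqrt d$. Concentration of each of the three terms below gives
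$$G_s(t)=\|w+tg\|_{(s)}-\|w\|_{(s)}-t\,g^\top a^{(s)}\ge ct^2\sqrt d-C\sqrt{s\ell}\ge c't^2\sqrt d.$$
Since $\hat\sigma\ge t$ and $D(a)\ge0$, the gain of $a$ is at least $(\hat\sigma/t)G_s(t)\ge c\sigma t\sqrt d\ge c'\Psi$.

**Case 2: otherwise.** Now $b':=\min\{b,\sigma\sqrt d\}\le Ck_\circ$. For another small constant $\eta'$, put
$$P=\big\lfloor\min\{b,\ \eta'\sigma\sqrt d,\ s/2\}\big\rfloor,\qquad R=\min\big\{(\eta'^2\sigma^2dP)^{1/3},\ s/2\big\}.$$
Then $P\asymp b'$ and $\ell-1\le P\le R$. Let $r\in[R/2,R]$ be a multiple of $P$, and use the block-swap list. It has $2^P\le Q$ actions.

Swapping block $i$ changes $g^\top a$ by $\sqrt{2r/P}\,X_i$, where the $X_i$ are independent standard normals. As $\lambda\to\infty$, we have $\mathbb Ee^{-\lambda(X_1)_+}\to1/2<e^{-0.65}$. Chernoff's bound therefore gives an absolute $c_0>0$ with
$$\Pr\Big(\sum_i(X_i)_+<c_0P\Big)\le e^{-0.6P}.$$
This allows a union bound over $|\mathcal I|\le\sqrt d$ values of $s$.

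Swap the blocks with $X_i>0$. By (7), the gain is at least $c_0\sigma\sqrt{rP}-C_0r^2/\sqrt d$, where $C_0$ does not depend on $\eta'$. The choice of $R$ ensures $r^2/\sqrt d\le\eta'\sigma\sqrt{rP}$. For small $\eta'$, the gain is thus at least
$$\tfrac12c_0\sigma\sqrt{rP}\ge c\min\big\{d^{1/6}(\sigma^2b')^{2/3},\ \sigma\sqrt{k_\circ b'}\big\}.$$
If $b'=b$, this is at least $c\Psi$. If $b'=\sigma\sqrt d\le Ck_\circ$, both terms of the minimum are at least $c\sigma^2\sqrt d\ge c\Psi$. ∎

*Proof of Theorem 4.5.* Since $M\ge9d$, w.h.p. $\hat\sigma\le0.34$ and $\|\theta\|\asymp\sqrt d$. Also, w.h.p. $\|w\|_\infty,\|g\|_\infty\le\sqrt{2\ell}$. With Lemma A.3, this gives
$$\|\theta\|_\infty\le2\sqrt\ell,\qquad\theta_j\ge\sqrt\ell/2\quad(j\le2Bk_\circ).\tag{9}$$
Choose $B$ so that $4\sqrt d/B\le m\le B\sqrt d/4$ with probability at least $1-\varepsilon/2$, given rejection. Then (9) implies
$$2k_\circ/B\le k^*\le k_0\le Bk_\circ.\tag{10}$$
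Write $T(s)=\theta^\top a^{(s)}$.

(a) If $K<k_0$, then $K\in\mathcal I$. Lemmas A.1 and A.6(a), together with (9), give
$$T(K)+C\Psi\ge m>T(k_0-1)\ge T(K)+(k_0-1-K)\sqrt\ell/2.$$
Thus $k_0-K\le2C\Delta+1$.

(b) Test the lists of Lemma A.6(b), whose gain is at least $c\Psi$. Put $c'=\min\{c/2,1/B\}$ and $s=k_0-\lfloor c'\Delta\rfloor$. Since $\Delta\le k_\circ$, (10) gives $s\in\mathcal I$. By (9), $T(s)\ge T(k_0)-2c'\Psi\ge m-c\Psi$. So the list for $s$ contains a valid action, and $K\le s$. ∎

### A.5 Proof of Theorem 4.7

Inequalities (9) and (10) and Lemma A.5 do not need an upper bound on $M$. We use them with $B$ large enough that (10) fails with arbitrarily small probability.

**Part (a).** Apply Lemma A.5 with $t=\hat\sigma$ and $s=k^*$. The first $\exp(C\beta)$ best-first actions contain a maximizer of $\theta^\top a$ over $A_{k^*}$, and this action is valid. This proves the upper bound.

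For the lower bound, apply Theorem 4.5 with $\varepsilon/2$, and call its constants $c_1,C_1$. Part (b) of that theorem, with a sufficiently large budget, gives
$$k_0-k^*\ge c_1\sigma^2k_\circ-1.$$

Now let $c\le1/2$. We may assume $Q=\lfloor e^{c\beta}\rfloor$, which exceeds $d$ because $\beta\ge d^{1/4}$. Then $b\le2c\sigma\sqrt d$ or $b\le2c\sigma^2k_\circ\ell$. Using the first or second term of $\Delta$, respectively, gives $\Delta\le\sqrt{2c}\,\sigma^2k_\circ$. Hence
$$k_0-K\le C_1\sqrt{2c}\,\sigma^2k_\circ+1.$$
Choose $c$ with $C_1\sqrt{2c}\le c_1/2$. Since $\sigma^2k_\circ\to\infty$, we get $K>k^*$ with probability at least $1-\varepsilon$.

**Part (b).** If (10) holds and $k_0>k^*$, then $m\in(T(s),\,T(s)+G_s(\hat\sigma)]$ for some $s\in\mathcal I$. These intervals are determined by $(w,g,\chi)$. By Lemma A.5 and monotonicity of $G_s$, their total length is w.h.p. at most
$$Ck_\circ\max\{\sigma^2,\ell^2/d\}\sqrt d=o(\sqrt d).$$
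Given $(w,g,\chi)$, the variable $m$ is Gaussian with standard deviation $\|\theta\|\asymp\sqrt d$. So it lies in these intervals with probability $o(1)$.

**Part (c).** Test $a^{(1)},a^{(2)},\dots$ to find $k_0$. By (9) and (10), $T(k_0+1)/d\le\sqrt\ell/2\le\theta_{k_0+1}$. Hence $(1-1/d)a^{(k_0+1)}$ is valid.

Apply Lemma 5.1 with $s=k_0+2$ and $n=d$. Test its outputs for $k=1,\dots,k_0$ and return the first valid one. This uses $O(d\ell)$ queries in total. The output for $k=k^*$ can be invalid only if $Z$ is within $d^{-3}$ of one of the $d$ numbers $\|\theta\|_{(j)}/\|\theta\|$. This has probability $O(d^{-2})$.

Finally, for $M\le d^{3/2}$, Theorem 4.5(a) applied to exhaustive search gives $k_0-k^*=O_P(1+\sigma^2k_\circ)$. For $M>d^{3/2}$, the same bound follows from part (b). ∎
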